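# On the Undecidability of Forgeability for Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

One dataset *forges* another if it can reproduce, up to a tolerance, every step of every training log of the other. Thudi et al. introduced this notion to show when machine unlearning cannot be audited from logs. They gave sufficient conditions for it, and asked whether the least tolerance is a metric on datasets. We show that their conditions cannot be completed into a test, even an approximate one, and even for logistic regression. We construct one fixed dataset, with minibatches of three examples, for which the following is undecidable: given one more data point, can it be forged with an arbitrarily small prescribed error, or is an error of a quarter of the learning rate unavoidable? The same instances work for every learning rate up to 1 and every initialization in the unit ball. If logs have bounded length, approximation within any constant factor is coNP-complete when the bound is written in unary, and PSPACE-complete when it is written in binary. We also answer the question about the metric in the negative, and determine exactly how far from a metric the forging distance can be for smooth convex losses.

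## 1 Introduction

A user who asks for their data to be deleted from a model needs evidence that this was done. A natural piece of evidence is a log of training in which the data does not appear. Thudi et al. [1] showed that such a log can be forged: the model owner keeps the checkpoints and substitutes retained data with nearly the same gradients. If this can be done for every log, then no log shows whether the deleted point was used.

An auditor would therefore like to know, for a given dataset and deletion request, whether such a *forging map* exists. Three sufficient conditions are proved in [1]. That paper leaves a characterization open, and proposes studying datasets through the least tolerance at which they forge each other. It also leaves open whether this distance obeys the triangle inequality [1, §5.4, §7.2, §7.3].

In this paper, we show that no effective characterization exists. For a fixed logistic regression dataset and learning rate $\eta$, we turn any Turing machine into a deletion request. If the machine runs forever, the request can be forged with error $\delta\eta$, for any $\delta$ chosen in advance. If it halts, every forging map has error at least $\eta/4$ (Theorem 4). No training step is longer than $\eta$, so the two cases are far apart. The same construction gives the exact complexity of the problem when the length of logs is bounded (Theorem 5).

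The difficulty is that logistic regression is smooth and convex. Its gradient steps never increase distances, so they cannot magnify a small stored quantity in order to read it. We use two other features. First, an example in a minibatch can act as a *guard* for another: when a linear condition fails, the guard's gradient becomes significant and leaves a permanent mark in the weights. Second, the logistic gradient never vanishes, so a computation can be run at an arbitrarily large scale.

We also settle the question about the metric. For logistic regression, no metric even has the same convergent sequences as the forging distance (Theorem 1). For strongly convex losses the distance is equivalent to a metric, and the optimal factor is exactly the condition number (Theorem 2).

## 2 Background

### 2.1 Logistic Regression

We absorb labels into inputs, so an example is a vector in the unit ball of $\mathbb R^N$. Norms are Euclidean unless marked. Following [1], a *data point* is a minibatch and a dataset is a finite set of data points. Our minibatches are triples $z=(x_0,x_1,x_2)$.

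With margins $\mu_l=x_l\cdot w$, the logistic loss is $\frac13\sum_l\log(1+e^{-\mu_l})$, and an SGD step is
$$g(w,z)=w+\eta\sum_{l=0}^2p_lx_l,\qquad p_l=\frac1{3(1+e^{\mu_l})}.$$

Our hardness results also cover the four-class log-linear model. There $z$ is a *single* example, and $x_l$ is the feature vector of the correct class minus that of the $l$-th wrong class. The loss is $\log(1+\sum_le^{-\mu_l})$, and the step has the same form with $p_l=e^{-\mu_l}/(1+\sum_ie^{-\mu_i})$.

Both losses are convex and 1-smooth, so $g(\cdot,z)$ is 1-Lipschitz for $\eta\le1$. The following properties are immediate from the formulas.

- **(P1)** $p_l>0$ and $p_0+p_1+p_2\le1$.
- **(P2)** $p_l\ge p_0\min\{1,e^{\mu_0-\mu_l}\}$.
- **(P3)** If $0\le\mu_0\le1$ and $\mu_1,\mu_2\ge\mu_0$, then $p_0\ge1/12$ and $p_l\le2p_0e^{\mu_0-\mu_l}$.
- **(P4)** Write $z(x)=(x,x,x)$. Then $g(w,z(x))=w+\eta\,q(x\cdot w)\,x$, where $q(\mu)$ is $1/(1+e^\mu)$ in the first model and $3/(3+e^\mu)$ in the second. The function $q$ is positive, decreasing and 1-Lipschitz, with $q(\mu)\le3e^{-\mu}$, $q(1)\ge1/4$ and $q(-2)\ge7/8$.

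### 2.2 Data Forging

Forging [1] builds on Proof-of-Learning logs [2] and data ordering attacks [3]. It has since been used to contest membership inference [4] and to evade the verification of unlearning [5].

Several works limit its reach. Baluta et al. [6] give conditions under which a step cannot be forged exactly. Suliman et al. [7] find that existing attacks have detectable errors, and conjecture that exact forgeries from valid examples are computationally hard to find. Dixit, Hui and Saab [8, 9] bound the volume of the data that forges one step or several. These limits concern a given step or trajectory. We know of no earlier lower bound for deciding whether a forging map between two datasets exists, and no answer to the question about the metric.

### 2.3 Hardness of Iterated Updates

The closest result we know is due to Chatziafratis, Roughgarden and Wang [10]. They encode polynomial-space computation in online gradient descent for soft-margin SVMs, with a non-smooth loss and a fixed data order. Gradient descent can also emulate algorithms on networks designed for that purpose [11, 12]. In our setting the loss is smooth and convex, and the construction must withstand every data order.

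We borrow two classical ideas. One is to compute with guarded translations, as in systems with piecewise-constant derivatives [13] and continuous Petri nets [14] extended by zero tests. The other is to encode equations in matrix products acting on monomials [15, 16]. What we add is a way to enforce guards with a convex loss, and a proof that the resulting imprecision stays bounded. We use the following theorems.

- **Matiyasevich [17].** There is an integer polynomial $P(t,y_1,\dots,y_k)$ such that the $t$-th Turing machine halts if and only if $P(t,y)=0$ for some $y\in\mathbb N^k$.
- **Neary [18].** The Post correspondence problem is undecidable for five pairs of words.
- **Kozen [19].** It is PSPACE-complete to decide whether given deterministic finite automata accept a common word.

## 3 Revisiting Forgeability

### 3.1 When Does a Forging Map Exist?

**Audit Scenario.** The auditor knows the update rule, the initialization $w_0$, the retained dataset and the point to be deleted. They want to know whether every log that uses this point can be rewritten without it. As in [1], a log may use its data points in any order.

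**Defining the Forging Distance.** Let $m\in\mathbb N\cup\{\infty\}$ bound the number of steps in a log. Let $R_m(D)$ be the set of weights reached from $w_0$ by fewer than $m$ exact steps on $D$. A forging map keeps all checkpoints, so it can treat each step separately. The least tolerance with which $D'$ forges $D$ is therefore
$$\epsilon_m(D\to D')=\sup_{w\in R_m(D)}\ \max_{z\in D}\ \min_{z'\in D'}\|g(w,z)-g(w,z')\|.$$
The distance proposed in [1] is
$$\bar d_m(D,D')=\max\{\epsilon_m(D\to D'),\ \epsilon_m(D'\to D)\}.$$
If $D\subset D'$, the first term is zero.

### 3.2 A Strawman: Comparing Similar Datasets

One might try to bound $\bar d$ by changing one data point at a time and adding up the errors. This fails because a point with negligible updates can slowly carry the weights to a region where two other points behave differently.

**Theorem 1 (No Metric).** *Consider logistic regression with $N=2$ and $w_0=0$. For $\delta,\delta'\in(0,1/2]$, let $x=(1-\delta,\delta)$ and*
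$$D_1=\{z(0),z(e_1)\},\quad D_2=D_1\cup\{z(x)\},\quad D_3=D_2\cup\{z(-\delta'e_2)\}.$$
*Then $\bar d_\infty(D_1,D_2)\le3\delta\eta$ and $\bar d_\infty(D_2,D_3)\le\delta'\eta$, but $\bar d_\infty(D_1,D_3)\ge\eta/2$. No pseudometric on datasets has the same convergent sequences as $\bar d_\infty$.*

*Proof.* Weights $w=(\xi,\zeta)$ reached on $D_2$ satisfy $0\le\zeta\le\xi$, so $(1-\delta)\xi\le x\cdot w\le\xi$. As $|q'(\mu)|\le e^{-\mu}$, we get $|q(x\cdot w)-q(\xi)|\le\delta\xi e^{-\xi/2}\le\delta$. Since $\|x-e_1\|\le2\delta$, replacing $z(x)$ by $z(e_1)$ gives the first bound. Replacing $z(-\delta'e_2)$ by $z(0)$ gives the second.

On $D_3$ we can make $\xi$ arbitrarily large and then send $\zeta$ to $-\infty$. Both updates from $D_1$ become arbitrarily small, while the update from $z(x)$ tends to $\eta x$. This gives the third bound.

Finally, $D_3\to D_2$ as $\delta'\to0$, and $D_2\to D_1$ as $\delta\to0$. Under a pseudometric, some sequence of the datasets $D_3$ would converge to $D_1$. ∎

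Bounding the length of logs, or adding strong convexity, limits this drift. The next proof combines the usual stability recursion for SGD [20] with the chaining construction of a metric [21].

**Theorem 2 (Optimal Distortion).** *Consider twice differentiable losses whose Hessians have eigenvalues in $[\lambda,L]$, where $\lambda\ge0$ and $\eta\le1/L$. Assume $m<\infty$ or $\lambda>0$, and put*
$$T=\sum_{t=0}^{m-2}(1-\eta\lambda)^t,\qquad\kappa=1+\eta(L-\lambda)T.$$
*There is a pseudometric $\rho$ with $\rho\le\bar d_m\le\kappa\rho$, and no smaller factor works for this class of losses. In particular, $\kappa=L/\lambda$ for $m=\infty$, and $\kappa=1+\eta L(m-1)$ for $\lambda=0$.*

*Proof.* Take datasets $D_0,\dots,D_k$ and put $\epsilon_i=\epsilon_m(D_i\to D_{i+1})$. Each step is $(1-\eta\lambda)$-Lipschitz. Running the forged data of a log exactly therefore shows that each point of $R_m(D_i)$ is within $T\epsilon_i$ of a point of $R_m(D_{i+1})$.

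Start from $w^0\in R_m(D_0)$ and $z^0\in D_0$. Choose $z^{i+1}\in D_{i+1}$ that forges $z^i$ at $w^i$, and $w^{i+1}\in R_m(D_{i+1})$ within $T\epsilon_i$ of $w^i$. The map
$$G(w,z)=g(w,z)-\big(1-\eta(L+\lambda)/2\big)w$$
is Lipschitz in $w$ with constant $L'=\eta(L-\lambda)/2$. Hence
$$\|G(w^0,z^0)-G(w^k,z^k)\|\le(1+L'T)\sum_i\epsilon_i,\qquad\|G(w^k,z^k)-G(w^0,z^k)\|\le L'T\sum_i\epsilon_i.$$
Adding these gives $\|g(w^0,z^0)-g(w^0,z^k)\|\le\kappa\sum_i\epsilon_i$. By symmetry, $\bar d_m(D_0,D_k)\le\kappa\sum_i\bar d_m(D_i,D_{i+1})$. Define $\rho$ as the infimum of the last sum over all chains with the given endpoints.

For optimality, let $w_0=0\in\mathbb R$ and let $(a,c)$ denote the loss $aw^2/2-cw$. Take
$$D_1=\{(\lambda,0)\},\quad D_2=\{(\lambda,0),(L,0)\},\quad D_3=\{(\lambda,1),(L,-1)\}.$$
Then $\bar d_m(D_1,D_2)=0$ and $\bar d_m(D_2,D_3)\le\eta$. So every pseudometric $\rho\le\bar d_m$ has $\rho(D_1,D_3)\le\eta$. However, $m-1$ steps on $(\lambda,1)$ reach $w=\eta T$, in the limit if $m=\infty$. There the steps on $(L,-1)$ and $(\lambda,0)$ differ by $\kappa\eta$. ∎

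When $\kappa>1$, the example also shows that $\bar d_m$ is not well defined on the classes of exactly forgeable datasets. An auditor could still hope to compute it for the pair at hand. We now rule this out.

## 4 Introducing Guarded Transfers

We first describe a machine that multiplies matrices by moving mass between registers. SGD will obey its rules only approximately, so we analyze it with slack.

### 4.1 Defining Instructions and Runs

**Defining Matrix Systems.** A *matrix system* consists of the following rational data:

- nonnegative $r\times r$ matrices $A_1,\dots,A_k$ with column sums in $(0,1)$;
- a finite set $S$ of nonnegative vectors of $\ell_1$ norm at most 1;
- a test vector $s$ with $\|s\|_\infty\le1$.

A *witness* of length $\ell\ge0$ and value $\theta$ is a choice of $u\in S$ and indices with
$$\theta=s\cdot A_{j_\ell}\cdots A_{j_1}u>0.$$
Let $\mathcal C$ be the cone of nonnegative combinations of all vectors $A_{j_\ell}\cdots A_{j_1}u$. Then $A_j\mathcal C\subseteq\mathcal C$. If there is no witness, $s$ is nonpositive on $\mathcal C$.

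Put $n=r(k+2)$. Fix an integer $K\ge n\ge3$ such that all column sums lie in $[1/K,1-1/K]$, and put $\Lambda=14K^3$.

**Defining Instructions.** A state $v=(X,Y_1,\dots,Y_k,Z)\in\mathbb R^n$ consists of $k+2$ banks of $r$ registers. We write $[X]$ for the sum of the coordinates of $X$, which we call its mass, and put $[Y]=\sum_j[Y_j]$. An instruction has a direction $a$ and two linear guards $\gamma_1,\gamma_2$.

| Instruction | Direction $a$ | $\gamma_1\cdot v$ | $\gamma_2\cdot v$ |
|---|---|---|---|
| load$(u)$, $u\in S$ | add $u$ to $X$ | $0$ | $0$ |
| fetch$(j,i)$ | subtract $e_i$ from $X$, add $e_i$ to $Y_j$ | $X_i$ | $-[Z]-\sum_{j'\ne j}[Y_{j'}]$ |
| apply$(j,i)$ | subtract $e_i$ from $Y_j$, add $A_je_i$ to $Z$ | $(Y_j)_i$ | $-[X]$ |
| return$(i)$ | subtract $e_i$ from $Z$, add $e_i$ to $X$ | $Z_i$ | $-[Y]$ |

**Defining Runs.** A *move* adds $\alpha a$ to the state, for some amount $\alpha\ge0$. A *$\Delta$-run* is a finite sequence of moves from $0$ such that, just after each move, both guards of its instruction are at least $-\Delta$.

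**Defining the Readout.** Put
$$I=X+\sum_jY_j+Z,\qquad J=X+\sum_jA_jY_j+Z,$$
and define $h\in\mathbb R^n$ by
$$h\cdot v=\frac{s\cdot I-\Lambda[Y]}{2\Lambda K}.$$
Each coefficient in the numerator is at most $\Lambda+1$ in absolute value, so $\|h\|\le1$.

### 4.2 Runs and Witnesses

**Lemma 1.** *A witness of length $\ell$ and value $\theta$ gives a run of $\nu=1+3r\ell$ moves, each of amount at most 1, that ends with $h\cdot v=\theta/(2\Lambda K)$. Throughout each move, the state is in the unit ball and both guards are nonnegative.*

*Proof.* Load $u$. For each index $j$ of the witness, fetch all of $X$ into $Y_j$, apply all of $Y_j$, and return all of $Z$. This replaces $X$ by $A_jX$ and empties the other banks. The registers stay nonnegative, with total mass at most 1. ∎

For the converse, a run may switch instructions arbitrarily often and exploit the slack each time. We avoid counting these switches by looking backwards for the *last* move of each kind.

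**Lemma 2 (Slack Does Not Accumulate).** *At any time $t$ of a $\Delta$-run with $[Y(t)]\le\Delta$, the $\ell_1$ distance from $I(t)$ to $\mathcal C$ is at most $\Lambda\Delta$.*

*Proof.* A register is decreased only by instructions that have it as their first guard. Thus all registers are always at least $-\Delta$, and
$$\text{banks of total mass at most }\Delta\text{ have total }\ell_1\text{ norm at most }3K\Delta.\tag{1}$$
From the table, fetch and return preserve $I$, apply and return preserve $J$, and load adds an element of $\mathcal C$ to both. Only fetch decreases $[X]$, only apply decreases $[Y]$, and only return decreases $[Z]$.

We use induction on $t$, where time $t$ means just after the $t$-th move. If no apply has occurred, then $I(t)\in\mathcal C$. Otherwise let $t_2\le t$ be the time of the last apply. Then $I(t)\in I(t_2)+\mathcal C$ and $[Y(t_2)]\le[Y(t)]\le\Delta$. By (1),
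$$\|I(t_2)-J(t_2)\|_1\le6K\Delta.$$

If no fetch precedes $t_2$, then $J(t_2)\in\mathcal C$ and we are done. Otherwise let $t_1<t_2$ be the time of the last such fetch, and let $Y_j$ be its target. Then $J(t_2)\in J(t_1)+\mathcal C$. The second guard at $t_2$ gives $[X(t_1)]\le[X(t_2)]\le\Delta$. The second guard at $t_1$ bounds by $\Delta$ the total mass of $Z$ and the banks $Y_{j'}$ with $j'\ne j$. Using (1) twice,
$$\|J(t_1)-A_jI(t_1)\|_1\le12K\Delta.$$

Let $t_0<t_1$ be the time of the last return before $t_1$, or $0$ if there is none. In either case $[Y(t_0)]\le\Delta$. Between $t_0$ and $t_1$, the mass $[Z]$ is nondecreasing, starts at or above $-K\Delta$, and ends at or below $3K\Delta$. An apply of amount $\alpha$ raises it by at least $\alpha/K$ and changes $I$ by at most $2\alpha$ in $\ell_1$ norm. So $I(t_1)$ is within $8K^2\Delta$ of $I(t_0)+\mathcal C$.

Together, these estimates place $I(t)$ within $(18K+8K^2)\Delta\le14K^2\Delta$ of $A_jI(t_0)+\mathcal C$. The matrix $A_j$ maps $\mathcal C$ into itself and has $\ell_1$ operator norm at most $1-1/K$. By the induction hypothesis at $t_0$, the distance from $I(t)$ to $\mathcal C$ is at most
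$$(1-1/K)\Lambda\Delta+14K^2\Delta=\Lambda\Delta.\qquad∎$$

**Lemma 3.** *If there is no witness, every $\Delta$-run ends with $h\cdot v\le\Delta$.*

*Proof.* Let $\Delta'=\max\{\Delta,[Y]\}$, evaluated at the end of the run. The run is also a $\Delta'$-run, so Lemma 2 gives $s\cdot I\le\Lambda\Delta'$. Since $[Y]\ge-K\Delta$, we have $\Delta'-[Y]\le2K\Delta$. ∎

## 5 Methods for Encoding Guards in Minibatches

We now turn a matrix system into a dataset. Throughout this section, $0<\eta\le1$ and $\|w_0\|\le1$ are arbitrary.

### 5.1 The Dataset and the Deleted Point

The weights are $w=(v,f,\tau)\in\mathbb R^{n+2}$. The *flag* $f$ records violations of guards, and the *throttle* $\tau$ regulates the size of steps. Let $e_f,e_\tau$ be the corresponding unit vectors.

Put $c=1/(4K)$, so that $\|ca\|,\|c\gamma_l\|\le1/4$. Fix an integer $Q\ge2$. The dataset $D$ contains:

1. for each instruction, the minibatch
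$$x_0=(ca,\,0,\,\tfrac12),\qquad x_l=(ca+c\gamma_l,\,\tfrac12,\,\tfrac12)\quad(l=1,2);$$
2. three *pumps*, $z(e_f/Q)$, $z(e_\tau/Q)$ and $z(-e_\tau/Q)$;
3. the point $z(e_f)$.

Note that $D$ does not depend on $s$. For an instruction,
$$\mu_l-\mu_0=c\gamma_l\cdot v+f/2\qquad(l=1,2).\tag{2}$$

Given a rational $\delta\in(0,1/4)$, put
$$\beta=\frac{\delta^3}{15000K^2},\qquad x_*=(-\beta h,\,1-\beta,\,0),\qquad D_*=D\cup\{z(x_*)\}.$$
All examples are rational and lie in the unit ball, and $\|x_*-e_f\|\le2\beta$.

### 5.2 Forgeability Without a Witness

No example has a negative flag coordinate, so the flag never decreases. Its total increase bounds how far a log can depart from a run.

**Lemma 4.** *Let $(v,f,\tau)\in R_\infty(D_*)$, and let $\phi\ge0$ be the increase of the flag since initialization. Put $\Delta=4K(1+\phi)$. There is a $\Delta$-run whose endpoint $\tilde v$ satisfies $\|v-\tilde v\|\le1+2\phi$, and whose loads have total amount at most $2e^\phi$.*

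*Proof.* Call a step on an instruction *lawful* if $\mu_1,\mu_2\ge\mu_0$. For each lawful step, the run makes the corresponding move with amount $c\eta p_0$. It ignores all other steps.

On an unlawful step, (P2) gives $p_0\le p_1+p_2$. So on any instruction step, the part of the change in $v$ that the run does not copy has norm at most $\eta(p_1+p_2)$. This is twice the increase of the flag. A step on $z(x_*)$ changes $v$ by less than it increases the flag, and the remaining steps leave $v$ fixed. Since $\|w_0\|\le1$, the log and the run stay within $1+2\phi$ of each other.

The flag never exceeds $1+\phi$. By (2), a lawful step starts at a state $v'$ with $c\gamma_l\cdot v'\ge-(1+\phi)/2$. After its move, the run is within $5/4+2\phi$ of $v'$. There the value of $c\gamma_l$ is at least
$$-(1+\phi)/2-(5/4+2\phi)/4\ge-(1+\phi).$$
Hence we have a $\Delta$-run.

On a load, $\mu_l-\mu_0\le(1+\phi)/2$. By (P2), the flag rises by at least $\eta p_0e^{-(1+\phi)/2}$. The sum of $\eta p_0$ over all loads is thus at most $\phi e^{(1+\phi)/2}\le2e^\phi$. ∎

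**Lemma 5.** *If there is no witness, then $\bar d_\infty(D,D_*)\le\delta\eta$.*

*Proof.* We always replace $z(x_*)$ by $z(e_f)$. Let $w=(v,f,\tau)$ be reachable on $D_*$. Then
$$x_*\cdot w=f-\beta(f+h\cdot v).$$
Lemmas 3 and 4 give
$$f+h\cdot v\le(1+\phi)+\Delta+(1+2\phi)\le5K(1+\phi).\tag{3}$$
Only loads increase the total mass of a run, and its registers are at least $-\Delta$. Therefore $\|\tilde v\|_1\le2e^\phi+2K\Delta$, and
$$|f+h\cdot v|\le(1+\phi)+2e^\phi+2K\Delta+(1+2\phi)\le9K^2e^\phi.\tag{4}$$

If $e^\phi\le(28/\delta)^2$, then (4) and the choice of $\beta$ give $|x_*\cdot w-f|\le\delta/2$.

Otherwise we use (3), together with $f\ge\phi-1$ and $5K\beta\le1/2$. Both $f$ and $x_*\cdot w$ are then at least $(\phi-3)/2$. By (P4), the value of $q$ at either is at most $14e^{-\phi/2}\le\delta/2$.

In both cases $|q(x_*\cdot w)-q(f)|\le\delta/2$. The two steps differ by at most $\eta(\delta/2+2\beta)\le\delta\eta$. ∎

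### 5.3 Unforgeability With a Witness

When a witness exists, we raise the flag to a level $F$ and carry out its run at scale $F^2$. The guards then have exponentially small weight, and the final readout exceeds the flag.

**Lemma 6.** *Suppose there is a witness of length $\ell$ and value $\theta$. Put $\nu=1+3r\ell$ and $F=200\Lambda K^2\nu/(\beta\theta)$. Then $\bar d_\infty(D,D_*)\ge\eta/4$. If $Q\ge F^2$, the same bound holds for $\bar d_m$ whenever $m\ge18Q^4/\eta^2$.*

*Proof.* Since $\theta\le1$, we have $F\ge100K\nu\ge300$. A pump changes one coordinate by at most $1/2$ per step. It can move that coordinate arbitrarily far, because $q$ is positive and continuous.

*The log.* First pump the flag into $[F,F+1]$. Then take the moves of Lemma 1 in order. For a move of amount $\alpha$, repeat the following until the sum of $c\eta p_0$ over its instruction steps reaches $F^2\alpha$: adjust the throttle so that $\mu_0\in[0,1]$, and take one step on the instruction. Over all instruction steps,
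$$\sum\eta p_0\le\nu(4KF^2+1)\le5K\nu F^2.\tag{5}$$

*The guards stay small.* Let $E$ be the running sum of $\eta(p_1+p_2)$ over instruction steps. We show by induction that $E\le1$. While this holds, $v$ is within $1+\nu/4+1/2\le2\nu$ of the current segment of the run scaled by $F^2$. The three terms account for the initialization, the overshoot of each move, and the guards.

By (2), $\mu_l-\mu_0\ge F/2-\nu/2\ge F/4$. So (P3) and (5) give, after the next step,
$$E\le20K\nu F^2e^{-F/4}\le F^3e^{-F/4}\le1.$$
Property (P3) also gives $p_0\ge1/12$, so the procedure terminates.

*The step that cannot be forged.* At the end, $F\le f\le F+2$ and $h\cdot v\ge F^2\theta/(2\Lambda K)-2\nu$. Therefore
$$x_*\cdot w\le F+2+2\nu-100K\nu F\le-2.$$
A step on $z(x_*)$ now raises the flag by at least $\frac78(1-\beta)\eta\ge3\eta/4$. Every step on $D$ raises it by at most $\eta/2$. For instructions this follows from (P1), for pumps from $Q\ge2$, and for $z(e_f)$ from $q(f)\le3e^{-F}$. The forging error is thus at least $\eta/4$.

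*The length.* Along this log $\|v\|\le F^2+2\nu$. Since $\mu_0=ca\cdot v+\tau/2$, it follows that $|\tau|\le F^2$. Also $|f|\le F^2$. If $Q\ge F^2$, every pump has margin at most 1 and moves its coordinate by at least $\eta/(4Q)$. Each adjustment then takes at most $8Q^2/\eta$ steps. By (5), there are at most $60K\nu F^2/\eta\le Q^2/\eta$ instruction steps. Including the first adjustment and the final step, the length is at most
$$(Q^2/\eta+1)(8Q^2/\eta+1)\le18Q^4/\eta^2.\qquad∎$$

**Theorem 3 (Forging Detects Witnesses).** *For either model of §2.1, every $\eta\in(0,1]$ and every $\|w_0\|\le1$, the distance $\bar d_\infty(D,D_*)$ is at most $\delta\eta$ if the matrix system has no witness, and at least $\eta/4$ if it has one.*

*Proof.* Combine Lemmas 5 and 6. ∎

## 6 Instantiations of the Construction

### 6.1 Logs of Unbounded Length

**Theorem 4 (Undecidability of Forgeability).** *For either model of §2.1, there is a fixed rational dataset $D$, containing $z(e_f)$, with the following property. From a Turing machine $M$ and a rational $\delta\in(0,1/4)$, one can compute an example $x_*$ with $\|x_*-e_f\|\le\delta$ such that, for all $\eta\in(0,1]$ and $\|w_0\|\le1$,*
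$$\bar d_\infty\big(D,\,D\cup\{z(x_*)\}\big)\ \begin{cases}\le\delta\eta&\text{if }M\text{ runs forever},\\ \ge\eta/4&\text{if }M\text{ halts}.\end{cases}$$
*If $D$ is also part of the input, distinguishing these two bounds is undecidable already for $N=44$.*

*Proof.* Let $P$ be Matiyasevich's polynomial, and let $\Phi(y)$ list the monomials in $y$ of degree at most $2\deg P$. By the binomial theorem, $\Phi(y+e_j)=B_j\Phi(y)$ for a nonnegative integer matrix $B_j$ with unit diagonal. Divide the $B_j$ by a large integer to obtain the $A_j$. Take $S=\{\Phi(0)\}$ and $Q=2$. This fixes $D$.

For the $t$-th machine, let $s$ be the coefficient vector of $1-2P(t,\cdot)^2$, scaled so that $\|s\|_\infty\le1$. If index $j$ occurs $y_j$ times, then $s\cdot A_{j_\ell}\cdots A_{j_1}\Phi(0)$ is a positive multiple of $1-2P(t,y)^2$. So a witness exists exactly when the machine halts, and Theorem 3 applies.

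For the last claim, take five pairs of words, coded over $\{1,2\}$ and read as numerals in base 3. Appending a pair acts on the two current numerals $(y_1,y_2)$ by an affine map with nonnegative coefficients. It acts on the six monomials of degree at most 2 by a nonnegative matrix with positive diagonal. Let $S$ consist of the monomial vectors of the five pairs, let $s$ represent $1-2(y_1-y_2)^2$, and rescale the matrices and vectors. Witnesses are exactly solutions of the Post correspondence problem, and $N=6\cdot7+2=44$. ∎

**Corollary 1.** *Fix $\eta=1$, $w_0=0$ and a rational $\delta\in(0,1/4)$. For every sound proof system with machine-checkable proofs, there is a deletion request that $D$ forges with error at most $\delta$, but for which the system cannot prove that the error is below $1/4$.*

*Proof.* Otherwise, listing all proofs would list exactly the machines that run forever. ∎

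### 6.2 Logs of Bounded Length

The probabilistic forging theorem of [1] assumes a bound on the length of logs. Such a bound makes the distance computable, but the problem remains as hard as a general search over all logs.

**Theorem 5 (Complexity of Forgeability).** *Fix a rational $\omega>1$ and either model of §2.1. The input consists of rational $D,D',w_0$, $\eta\in(0,1]$ and $\epsilon>0$, together with $m$. The task is to accept if $\bar d_m(D,D')\le\epsilon$ and reject if $\bar d_m(D,D')>\omega\epsilon$. This promise problem is*

1. *coNP-complete if $m$ is written in unary;*
2. *PSPACE-complete if $m$ is written in binary;*
3. *complete for the co-recursively enumerable problems if $m=\infty$.*

*Hardness holds with $w_0=0$, any fixed rational $\eta\in(0,1]$, and datasets that differ by one data point.*

*Proof.* For the upper bounds, guess a log whose last step has forging error above $\omega\epsilon$. Steps are 1-Lipschitz, so rounding errors accumulate at most linearly. The weights have norm at most $\|w_0\|+m$, and the forging error of a step is 2-Lipschitz in the weights. Polynomially many bits therefore suffice to distinguish this error from one that is at most $\epsilon$.

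For unary $m$, the check takes polynomial time. For binary $m$, guess one step at a time and use the equality of PSPACE and NPSPACE. For $m=\infty$, enumerate all finite logs.

For hardness, fix $\delta<1/(4\omega)$ and set $\epsilon=\delta\eta$. Theorem 4 gives the third case.

For the other two, take $p$ deterministic automata and a number $\ell$ such that, if they accept a common word, they accept one of length at most $\ell$. Let $B_j$ be the transition matrix of letter $j$ on the disjoint union of their states. Put $K=\max\{n,2\ell\}$ and $A_j=(1-1/K)B_j$. Let $S$ contain only the uniform distribution on the $p$ start states. Let $s$ be the indicator of the accepting states, minus $1-1/(2p)$ in every coordinate.

A word is a witness exactly when all the automata accept it. If its length is at most $\ell$, its value is at least $(1-1/K)^\ell/(2p)\ge1/(4p)$. Lemmas 5 and 6 therefore give the required gap with $Q$ and $m$ bounded by a polynomial in $K$.

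For Kozen's problem, take $\ell$ to be the product of the numbers of states. All numbers then have polynomially many bits, which gives the second case. For a CNF formula in $\ell$ variables, use one automaton per clause, accepting the assignments that satisfy it. Now $K$ itself is polynomial, and the instance must be accepted exactly when the formula is unsatisfiable. This gives the first case. ∎

## 7 Discussion

### 7.1 Consequences for Auditing

By Corollary 1, any list of checkable sufficient conditions for forgeability must miss cases, even if it may overestimate the error by an arbitrary constant factor. This is so even when the deleted point nearly duplicates a retained one. The result of [1] on similar datasets avoids the problem by assuming a Lipschitz bound that is uniform over all reachable weights.

An auditor can still check a single given log. They can also require weight decay. If the losses are $\lambda$-strongly convex and $\eta\le1/L$, the reachable set is bounded. Replaying the last $m$ steps of a log from $w_0$ then reproduces its endpoint up to $O((1-\eta\lambda)^m)$. So $\bar d_\infty$ becomes computable and, by Theorem 2, equivalent to a metric.

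### 7.2 Freely Chosen Minibatches

For binary logistic regression we use the convention of [1] that minibatches are fixed, since a guard must stay with its instruction. The log-linear model does not need this convention, because there each triple is one example.

For that model, Theorems 3 and 4 also hold when each step averages any $b$ examples, drawn with replacement. In Lemma 4, treat a step as $b$ steps of rate $\eta/b$ whose coefficients are all computed at its start. The run still travels at most $1/4$ during the step, so the estimates are unchanged. In Lemma 5, average the errors. In Lemma 6, use $b$ copies of each example.

### 7.3 Limitations

These are worst-case results, and they do not say that forgeability is hard on natural data. They use the freedom of data order that is built into the definition of a forging map. Theorem 4 also relies on unbounded precision, whereas the bounded cases of Theorem 5 need only polynomially many bits. We do not know whether the distance is computable for binary logistic regression with minibatches of one or two examples.

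## 8 Conclusions

The sufficient conditions of Thudi et al. cannot be extended to an effective characterization of forgeability. Already for logistic regression, the forging distance is not a metric and cannot be approximated by any algorithm. With a bound on the length of logs, approximating it is coNP-complete or PSPACE-complete. A general procedure for deciding when logs are evidence of unlearning must therefore restrict the training process or the data.

## A Table of Notations

| Symbol | Meaning |
|---|---|
| $g$, $\eta$, $w_0$ | update rule, learning rate, initialization |
| $\mu_l$, $p_l$ | margin and gradient coefficient of $x_l$ |
| $z(x)$, $q$ | the triple $(x,x,x)$ and its gradient coefficient |
| $m$, $R_m(D)$, $\bar d_m$ | bound on log length, reachable weights, forging distance |
| $A_j$, $S$, $s$, $\mathcal C$ | matrices, start vectors, test vector, cone of products |
| $K$, $\Lambda$ | size parameter of a matrix system, and $14K^3$ |
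| $v=(X,Y_1,\dots,Y_k,Z)$ | registers |
| $a$, $\gamma_l$, $\Delta$ | direction, guards, slack |
| $I$, $J$, $h$ | the two partial invariants, and the readout |
| $f$, $\tau$, $\phi$, $Q$ | flag, throttle, increase of the flag, pump scale |
| $x_*$, $D_*$ | deleted example, dataset before deletion |
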